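# The Price of Separate Estimation for the Ratio of Conditional Expectation Functions

Claude

*Autonomous unpublished manuscript*

## Abstract

Many treatment effects are ratios of conditional expectation functions (CEFR) whose numerator and denominator are observed in different samples. Direct estimators of such ratios are usually preferred to fitting one curve to each sample and dividing. This article asks how well the best possible pair of curves can do when the ratio is $\alpha$-Hölder and may change sign, while the denominator is positive but rough. In every dimension $d$, some quotient attains the minimax mean squared error when $\alpha<5/2$, and every quotient loses a power of the sample size $N$ when $\alpha>5/2$. For $L^p$ loss with $p\ge2$, the threshold is $1+3/p$. We also determine the optimal pointwise error of a quotient for all $\alpha$ and $d$, up to logarithms. It has three regimes and saturates at $N^{-2/(d+5)}$. The lower bounds cover arbitrary nonlinear fits, and they apply to local average treatment effects estimated by data combination.

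## 1 Introduction

Ratio-based treatment effects and the local average treatment effect (LATE) take the form $\theta_0=\nu_0/\zeta_0$, where $\nu_0$ and $\zeta_0$ are conditional expectations. The data on these two functions often sit in different files, and the obvious method is to fit a curve to each file and divide. Yamane et al. (2018) and Shinoda and Hoshino (2022a,b) argue against this *separate estimation*. The last of these papers appeals to the principle of Vapnik (1999) and proposes the Direct Series Ratio (DSR) estimator, which clearly outperforms a separate estimator in its simulations.

Such a comparison does not tell us whether the fault lies with separate estimation or with the two curves that were tried. The curves need not estimate $\nu_0$ and $\zeta_0$ well. They could be designed so that their biases cancel in the quotient. If this were always possible, two data holders could each publish one curve and lose nothing in rate.

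The contribution of this article is to determine when it is possible for effects that may change sign. We optimize over all pairs of measurable fitting rules. Under mean squared error, cancellation works up to smoothness $5/2$ and no further, whatever the dimension. Beyond this level the best quotient has mean squared error $N^{-5/6}$ for $d=1$ and $N^{-5/7}$ for $d=2$, up to logarithms, although the rate of DSR approaches $N^{-1}$. We also find the threshold for every $L^p$ loss with $p\ge2$, and the pointwise exponent for every smoothness and dimension.

This study is related to three bodies of research. The first is density ratio estimation, where direct methods are standard (Nguyen et al., 2010; Sugiyama et al., 2012). Kelsall and Diggle (1995) showed that a quotient of kernel estimates benefits from choosing the two bandwidths jointly. Kpotufe (2017) obtained rates that depend only on the smoothness of the ratio, up to Lipschitz order, and Holzmann and Meister (2026) study local polynomial estimators of the ratio. To our knowledge, this literature does not determine the best rate among all quotients. A density ratio also cannot change sign, and sign changes drive our threshold $1+3/p$.

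The second is the minimax theory of contrasts that are smoother than their components (Gao and Han, 2020; Kennedy et al., 2024). There the obstacle is that the two samples have different covariate distributions, which slows down all estimators. Here the distributions agree, and the entire loss is due to the quotient form.

The third supplies our tools. The lower bounds chain together two-point comparisons of Le Cam's type (Tsybakov, 2009) along Whitney decompositions (Stein, 1970). A single comparison of this type cannot separate quotients from other estimators, so we build closed loops of models along which no denominator curve can be consistent. The upper bounds combine the gamma quasi-likelihood (McCullagh and Nelder, 1989), minimum distance estimation (Yatracos, 1985) and a modulus of continuity argument (Donoho and Liu, 1991). They also use a local length scale of the kind employed by Fefferman and Phong (1978).

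Section 2 defines the two kinds of estimators. Section 3 gives the assumptions and constructs our separate estimator. Section 4 states the main results, Section 5 applies them to LATE, and Section 6 discusses what remains open. All proofs are in the Appendix.

## 2 Direct and Separate Estimators for CEFR

We use the model of Shinoda and Hoshino (2022b, Section 2):
$$E[U|X]=\nu_0(X),\qquad E[T|X]=\zeta_0(X),\qquad \theta_0=\nu_0/\zeta_0 .$$
The *numerator sample* consists of $N$ iid copies of $(U,X)$. The *denominator sample* is independent of it and consists of $N$ iid copies of $(T,X)$. The covariates have the same unknown density $f$ in both samples.

For a vector $\pi$ of basis functions, the DSR estimator is
$$\pi(x)'\hat Q^{-1}E_N[\pi(x_i)u_i],\qquad \hat Q=E_N[\pi(x_i)\pi(x_i)'t_i],$$
where $E_N$ averages over the relevant sample. We call $\hat\theta$ a **separate estimator** if
$$\hat\theta(x)=A(x)/B(x),$$
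where $A(x)$ is a measurable function of $x$ and the numerator sample, and $B(x)\ne0$ is a measurable function of $x$ and the denominator sample.

**Remark 2.1 (Scope of the Definition).** The two rules may be nonlinear and may be designed together. Each may use its whole sample at every $x$. Neither has to be consistent for $\nu_0$ or $\zeta_0$.

## 3 Framework for Separate Estimation of CEFR

### 3.1 Setup

The covariates lie in $\mathcal X=[-1,2]^d$, and errors are measured on the interior region $\mathcal V=[0,1]^d$. Let $k=\lceil\alpha\rceil-1$. The Hölder norm $\|\cdot\|_\alpha$ on $\mathcal X$ is the largest of the sup norms of the derivatives of order at most $k$ and the $(\alpha-k)$-Hölder seminorms of those of order $k$.

**Assumption 3.1 (Boundedness).** $|U|\vee|T|\le\Lambda$, and $f$ and $\zeta_0$ take values in $[1/\Lambda,\Lambda]$.

**Assumption 3.2 (Smooth Target).** $\|\theta_0\|_\alpha\le\Lambda$.

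The constant $\Lambda$ is fixed and exceeds a threshold that depends only on $d$ and the smoothness indices. For $x_0\in\mathcal V$ and $2\le p<\infty$, define
$$\mathcal R_{x_0}(\hat\theta)=\sup E\big[|\hat\theta(x_0)-\theta_0(x_0)|^2\big]^{1/2},\qquad 
\mathcal R_p(\hat\theta)=\sup E\Big[\int_{\mathcal V}|\hat\theta-\theta_0|^p\Big]^{1/p},$$
where the suprema run over all laws satisfying the assumptions. Let $\mathcal S_{x_0}$ and $\mathcal S_p$ be the infima of these risks over separate estimators. Constants in $\lesssim$, $\asymp$ and $O(\cdot)$ depend only on $d,p,\Lambda$ and the smoothness indices. Throughout, $N$ is sufficiently large.

### 3.2 Examples

**Example 3.1 (Ratio-Based Treatment Effects).** If $U$ and $T$ are the outcomes in the two arms of a randomized trial, then $\theta_0(x)=E[Y_1|X=x]/E[Y_0|X=x]$. A separate estimator fits one curve to each arm.

**Example 3.2 (LATE by Data Combination).** A treatment is offered when $W=1$ and is unavailable when $W=0$. Let $D_1$ indicate compliance, so that $D=WD_1$ and $Y=Y_D$. The regime $W$ is a fair coin independent of $(X,Y_0,Y_1,D_1)$. One file records $(Y,W,X)$ and an independent file records $(D,W,X)$. With $U=2(2W-1)Y$ and $T=2D$,
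$$\zeta_0(x)=P(D_1=1|X=x),\qquad \theta_0(x)=E[Y_1-Y_0|D_1=1,X=x].$$
The zeros of $\theta_0$ separate those whom the treatment helps from those whom it harms.

### 3.3 Overall Estimation Procedure

Partition $\mathcal X$ into cubic *cells* $I$ of side $h$, where $1/h$ is an integer, and put $\sigma=(Nh^d)^{-1/2}$. The signed measures
$$\hat\mu_U=E_N[u_i\delta_{x_i}],\qquad \hat\mu_T=E_N[t_i\delta_{x_i}]$$
have mean densities $\theta_0g_0$ and $g_0$, where $g_0=\zeta_0f$. This function belongs to $\mathcal G=\{g:\Lambda^{-2}\le g\le\Lambda^2\}$. We identify a density with its measure.

**The denominator curve.** For a signed measure $\mu$ and a polynomial $b$ of degree at most $M=2d+9$, let
$$\Phi_I(b;\mu)=h^{-d}\Big(\int_Ie^{-b}\,d\mu+\int_Ib\,dx\Big).$$
For $g\in\mathcal G$, let $b_g$ minimize $\Phi_I(\cdot\,;g)$ on each cell. Lemma A.3 shows that $|b_g|\le K_0$ for a constant $K_0$. Let $\hat b$ minimize $\Phi_I(\cdot\,;\hat\mu_T)$ subject to $\sup_I|b|\le K_0$, and set $B=e^{\hat b}$.

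**The numerator curve.** A *slab* is the region between two parallel hyperplanes, and a *box* is a product of intervals. Define
$$\|\mu\|_I=\sup_{\sigma^2\le t\le1}\ \sup_{E}\ \frac{|\mu(I\cap E)|}{h^d\sqrt t\,\log(e/t)},$$
where $E$ ranges over intersections of a box with a slab of width at most $th$. With $c_0$ from Lemma A.2, let
$$\mathcal C(\theta,g)=h^d\sum_I\exp\big(c_0\|\hat\mu_U-\theta g\|_I/\sigma\big).$$
Choose $(\tilde\theta,\tilde g)$ that minimizes $\mathcal C$ up to a factor of two over $\|\theta\|_\alpha\le\Lambda$ and $g\in\mathcal G$. Searching a countable dense subset makes the choice measurable. Set $A=\tilde\theta e^{b_{\tilde g}}$.

The numerator holder thus guesses a factorization of its data and predicts what the other holder would publish. The guess may be far from the truth. However, $b_{e^qg}=b_g+q$ for every polynomial $q$ of degree at most $M$. A wrong guess is therefore harmless wherever $\log(\tilde\theta/\theta_0)$ is nearly polynomial, and the rate is decided near the zeros of $\theta_0$.

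## 4 Main Theoretical Results

We first record the benchmark, which follows from standard arguments.

**Lemma 4.1 (Rate of the DSR Estimator).** *Use piecewise polynomials of degree $\lceil\alpha\rceil-1$ on cells of side $h\asymp N^{-1/(2\alpha+d)}$. Truncate the DSR estimator to $[-\Lambda,\Lambda]$, and set it to zero on cells where it is undefined. Its risks $\mathcal R_{x_0}$ and $\mathcal R_p$ are $O(N^{-\alpha/(2\alpha+d)})$.*

No estimator has a faster rate, because the model contains ordinary nonparametric regression (Stone, 1980, 1982).

### 4.1 Pointwise Theory

**Theorem 4.1 (Pointwise Rate of Separate Estimation).** *If $\alpha\le1$, then $\mathcal S_{x_0}\asymp N^{-\alpha/(2\alpha+d)}$. If $\alpha>1$, then*
$$N^{-\gamma}\lesssim\mathcal S_{x_0}\lesssim N^{-\gamma}\log^3N,\qquad 
\gamma=\begin{cases}\dfrac{\alpha}{3\alpha+d-1},&1<\alpha\le2,\\[2mm] \dfrac2{d+5},&\alpha>2.\end{cases}$$

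**Remark 4.1 (Parametric Targets).** For $d\ge2$, the proof of the bound $N^{-2/(d+5)}$ uses only targets that are polynomials of degree at most two. DSR with a global quadratic basis is $\sqrt N$-consistent for such targets. Separate estimation therefore suffers a curse of dimensionality even when the functional form of the effect is known.

The loss persists when the denominator has any finite smoothness.

**Theorem 4.2 (Smooth Denominators).** *Restrict the model by $\|f\|_\beta\vee\|\zeta_0\|_\beta\le\Lambda$ for some $\beta>0$. Then $\mathcal S_{x_0}\asymp N^{-\alpha/(2\alpha+d)}$ if and only if $\alpha\le\beta+1$. For $\alpha>\beta+1$,*
$$\mathcal S_{x_0}\gtrsim N^{-1/\{2+1/(\beta+1)+(d-1)/\alpha\}}.$$

### 4.2 Integrated Theory

Integration dilutes the errors made near the zero set, and this moves the threshold. Put $\alpha_p=1+3/p$. For $\alpha\ge\alpha_p$, define
$$\gamma_p(\alpha)=\begin{cases}\dfrac{\alpha_p}{2\alpha_p+d},&d\le\alpha_p,\\[2mm] \dfrac{\alpha}{3\alpha+d-\alpha_p},&d>\alpha_p.\end{cases}$$
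This exponent equals $\alpha/(2\alpha+d)$ at $\alpha=\alpha_p$ and is strictly smaller for $\alpha>\alpha_p$.

**Theorem 4.3 (Integrated Rate of Separate Estimation).** *Let $2\le p<\infty$ and $d\ge1$.*

*(a) If $\alpha<\alpha_p$, then $\mathcal S_p\asymp N^{-\alpha/(2\alpha+d)}$.*

*(b) If $\alpha\ge\alpha_p$, then*
$$N^{-\gamma_p(\alpha)}\log^{-3}N\lesssim\mathcal S_p\lesssim N^{-\gamma_p(\alpha\wedge(2+1/p))}\log^4N.$$
*The two exponents agree whenever $d\le\alpha_p$ or $\alpha\le2+1/p$.*

Taking $p=2$ gives the following.

**Corollary 4.1 (Mean Squared Error).** *In every dimension, separate estimation attains the minimax exponent for mean squared error if and only if $\alpha\le5/2$. For $d\le2$ and every $\alpha\ge5/2$, its optimal mean squared error is $N^{-5/(5+d)}$ up to logarithmic factors.*

**Remark 4.2 (More Denominator Data).** The lower bounds do not use the size or the noise level of the denominator sample. They hold even when $B$ is computed from $\zeta_0$ itself.

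## 5 Application

In Example 3.2 the data holders observe more than $(U,X)$ and $(T,X)$, and the causal model restricts their laws. Neither fact changes the rates.

**Corollary 5.1.** *Consider the laws in Example 3.2 that satisfy Assumptions 3.1 and 3.2. Allow $A$ to use all records $(Y,W,X)$ and $B$ to use all records $(D,W,X)$. Then Theorems 4.1–4.3 hold for LATE.*

With one covariate, for instance, no choice of a reduced-form curve and a first-stage curve gives a Wald ratio with worst-case pointwise error of smaller order than $N^{-1/3}$. This holds however smooth LATE is.

## 6 Discussion

The thresholds are determined in all dimensions, but two gaps remain. First, the bounds differ by logarithmic factors in Theorem 4.1 for $\alpha>1$ and in Theorem 4.3(b). Second, the exact $L^p$ exponent is open when both $d>\alpha_p$ and $\alpha>2+1/p$. For mean squared error with $d\ge3$ and $\alpha>5/2$, we show only that it lies between $5/(5+d)$ and $4\alpha/(6\alpha+2d-5)$.

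The procedure in Section 3.3 establishes what is attainable. We do not claim that it can be computed efficiently, and its analysis uses observations around the region where the error is measured. DSR is simple and rate optimal throughout.

Finally, the lower bounds rely on targets that vanish or nearly vanish. They support direct estimation for effects such as LATE, and they make no claim about a ratio known to be bounded away from zero.

## Appendix A. Proofs

### A.1 Proofs of the Lower Bounds in Section 4

We use the following submodel, indexed by pairs $(\theta,v)$ with $|v|\le1$. The design is uniform, $T=\zeta(X)=e^{v(X)}/3$, and $U\in\{-\Lambda,\Lambda\}$ has conditional mean $\theta\zeta$. All targets below have Hölder norms bounded independently of $\Lambda$, so they are admissible when $\Lambda$ is large.

Call $(\theta,v)$ and $(\theta',v')$ *adjacent* if
$$N\int_{\mathcal X}(\theta e^v-\theta'e^{v'})^2\,dx\le1 .$$
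The conditional probabilities of $U$ lie in $[1/4,3/4]$, so the numerator samples of adjacent pairs have Kullback–Leibler divergence at most $1/2$. By Pinsker's inequality, their total variation distance is at most $1/2$.

Fix a separate estimator and a point $x$. Let $m(v)$ be the smallest median of $\log|B(x)|$, which does not depend on $\theta$. Write $r(\theta,v)=E|\hat\theta(x)-\theta(x)|$ and $\langle t\rangle=|t|\wedge1$. The function $\langle\cdot\rangle$ is subadditive.

**Lemma A.1 (One Step).** *If $(\theta,v)$ and $(\theta',v')$ are adjacent and $\theta(x)\theta'(x)\neq0$, then*
$$\Big\langle m(v')-m(v)+\log\Big|\frac{\theta'(x)}{\theta(x)}\Big|\Big\rangle\le\frac{8r(\theta,v)}{|\theta(x)|}+\frac{8r(\theta',v')}{|\theta'(x)|}.$$

*Proof.* For any fixed $c\in[-\infty,\infty)$, we have $\langle c-\log|B(x)|\rangle\ge\langle c-m(v)\rangle$ with probability at least $1/2$. Also $\langle\log|w|\rangle\le2|w-1|$ for all real $w$. Independence of the samples then gives
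$$E\big\langle\log|A(x)|-m(v)-\log|\theta(x)|\big\rangle\le4r(\theta,v)/|\theta(x)|.$$
The same bound holds for the other pair. Integrate the triangle inequality against the minimum of the two laws of the numerator sample, which has mass at least $1/2$. ∎

We call the right-hand side the *cost* of the step. Each proof below joins two values of $v$ by two paths of steps that predict different changes in $m$. The total cost must cover the difference.

**Proof of the lower bounds in Theorems 4.1 and 4.2.** Translate $x_0$ to the origin, take $x=0$, and let $r=\mathcal R_{x_0}(\hat\theta)$.

*First loop.* Let $\beta\ge0$ and $\alpha>\beta+1$, where $\beta=0$ corresponds to Theorem 4.1. Put
$$\tau=N^{-1/\{2+1/(\beta+1)+(d-1)/\alpha\}},\qquad h=\tau^{1/\alpha},\qquad \epsilon=\tau^{1/(\beta+1)}\le h,$$
so that $N\tau^2\epsilon h^{d-1}=1$. Take smooth functions $\phi,\chi$ with values in $[0,1]$. The function $\phi$ is supported in the unit ball and has $\phi(0)=1$. The function $\chi$ is zero on $[-1,1]$ and one outside $[-2,2]$. For a small constant $c$, define
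$$\theta(y)=y_1+\epsilon,\qquad \theta'=\theta+c\tau\phi(y/h),\qquad e^v=1+c\tau\phi(y/h)\frac{\chi(\theta/\epsilon)}{\theta}.$$
For $t\in[0,1]$, the derivatives of order $j$ of $e^{tv}-1$ are $O(c\epsilon^{\beta-j})$. Hence every $tv$ is admissible, also under the restriction of Theorem 4.2.

We have $\theta'-\theta e^v=c\tau\phi(y/h)\{1-\chi(\theta/\epsilon)\}$, whose squared integral is $O(c^2\tau^2\epsilon h^{d-1})$. Thus $(\theta,v)$ and $(\theta',0)$ are adjacent, and
$$\langle m(0)-m(v)+\log(1+c\tau/\epsilon)\rangle\lesssim r/\epsilon .$$
On the other hand, $N\int v^2\lesssim N\tau^2h^{d-1}/\epsilon=\epsilon^{-2}$. So $(1,0)$ and $(1,v)$ are joined by $O(1/\epsilon)$ equal adjacent steps with target $1$, which gives $\langle m(v)-m(0)\rangle\lesssim r/\epsilon$. Adding the two bounds yields $r\gtrsim\tau$.

This proves the lower bound of Theorem 4.2. It also proves that of Theorem 4.1 when $1<\alpha\le2$ or $d=1$.

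*Second loop.* Let $d\ge2$ and $h=N^{-1/(d+5)}$. Define
$$\theta_j(y)=|y|^2+h^2(1+j2^{-d}),\qquad v^*=\sum_{j=0}^d(-1)^j\binom dj\log\theta_j .$$
The mean value theorem for finite differences gives $|v^*(y)|\asymp(1+|y/h|^2)^{-d}$.

The function $v^*$ is a sum of $2^{d-1}$ terms $\pm\log(\theta_j/\theta_{j+1})$, each bounded by $2^{-d}$. The pairs $(\theta_j,v)$ and $(\theta_{j+1},v+\log(\theta_j/\theta_{j+1}))$ have the same numerator. Adding the terms one at a time therefore gives
$$\langle m(v^*)-m(0)-v^*(0)\rangle\lesssim r/h^2. \tag{1}$$

For the other path, we change $v$ from $0$ to $v^*$ one region at a time. Let $\rho_0=N^{-1/(d+2)}$. On the cube $|y|_\infty\le\rho_0$, use target $1$ and $O((N\rho_0^d)^{1/2})=O(1/\rho_0)$ equal steps.

Next consider the shell $\rho<|y|_\infty\le2\rho$, where $\rho=2^j\rho_0$. On it, $|v^*|\lesssim a_\rho:=1\wedge(h/\rho)^{2d}$. Split the shell according to the coordinate $i$ and the sign that attain $|y|_\infty$. Cut each part into
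$$k_\rho=\lceil C(Na_\rho^2\rho^{d+2})^{1/3}\rceil$$
plates $\{t\le y_i\le t+\rho/k_\rho\}$ with $|t|\ge\rho$. With the target $y_i-t$, changing $v$ on one whole plate is an adjacent step for large $C$, since $Na_\rho^2(\rho/k_\rho)^3\rho^{d-1}\le C^{-3}$. This step costs $O(r/\rho)$. Summing over plates and shells,
$$\langle m(v^*)-m(0)\rangle\lesssim r\sum_\rho\big\{\rho^{-1}+(Na_\rho^2\rho^{d-1})^{1/3}\big\}\lesssim r\big\{\rho_0^{-1}+(Nh^{d-1})^{1/3}\big\}\lesssim r/h^2 .$$
Together with (1) and $|v^*(0)|\asymp1$, this gives $r\gtrsim h^2$. ∎

**Proof of the lower bound in Theorem 4.3(b).** The loop must now depend on $x$, although the risk is controlled only after integration over $x$. We resolve this by finding one prior on $v$ that controls the costs of the loops at all points.

*Step 1: the prior.* Choose powers of two $\rho_0\le H\le1$ with $\rho_0\asymp N^{-1/(2\alpha_p+d)}$. Take $H=1$ if $d\le\alpha_p$, and $H\asymp N^{-1/(3\alpha+d-\alpha_p)}$ otherwise. In this proof $I$, $K$ and $J$ denote dyadic subcubes of $\mathcal V$ with sides $H$, $\rho_0$ and $\rho\in[\rho_0,H)$, respectively.

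For each $J$ and each axis $i$, cut $J$ perpendicularly to that axis into $\lceil C(N\rho^{d+2})^{1/3}\rceil$ congruent plates. Denote this family by $\mathcal P(J,i)$. Its plates have thickness $\epsilon_\rho\asymp(N\rho^{d-1})^{-1/3}$. Let $\varphi$ vanish outside $\mathcal V$ and equal, on each $I$, a rescaled copy of a fixed nonzero smooth bump with values in $[0,1]$ and support in the interior of the cube.

Let $L=\lceil C\log N\rceil$. Draw independent *levels* $S_I,S_K,S_{J,i}$ uniformly from $[0,L]$. For each plate $P$, independently draw $u_P\in[0,1]$ with distribution function $F(u)=\sin^2(\pi u/2)$. Set
$$v=a_N\varphi\Big(\sum_IS_I1_I+\sum_KS_K1_K+\sum_{J,i}\ \sum_{P\in\mathcal P(J,i)}\lfloor S_{J,i}-u_P\rfloor1_P\Big),\qquad a_N=c/L^2 .$$
For small $c$, we have $|v|\le1$ whenever all levels lie in $[0,L]$.

For a target $\theta$ that is fixed, or random and independent of $v$, let $\bar r(\theta;x)=E[r(\theta,v)^2]^{1/2}$, with the risk evaluated at $x$. Since $p\ge2$, Jensen's inequality gives
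$$\|\bar r(\theta;\cdot)\|_{L^p(\mathcal V)}\le\mathcal R_p(\hat\theta). \tag{2}$$

*Step 2: a partition around $x$.* Fix $x\in I$. Let $\mathcal N_\rho$ be the union of the dyadic cubes of side $\rho$ in $I$ that equal or touch the one containing $x$. Then $\mathcal N_H=I$, and $\mathcal N_{\rho_0}$ consists of at most $3^d$ cubes $K$. Each $\mathcal N_{2\rho}\setminus\mathcal N_\rho$ consists of at most $6^d$ cubes $J$ of side $\rho$. Each of these has an axis $i=i(J)$ with
$$\rho\le|x_i-y_i|\le4\rho\qquad\text{for all }y\in J .$$

Raising $S_I$ by one adds $a_N\varphi1_I$ to $v$. So does raising by one every level $S_K$ and $S_{J,i(J)}$ of this partition. These are our two paths.

Let $\mathcal E$ be the event that all the $O(\log N)$ levels involved are at most $L-1$. It has probability at least $1/2$ for large $C$. On $\mathcal E$, adding fixed amounts in $[0,1]$ to these levels produces a sub-probability law dominated by the prior. All expected costs below are restricted to $\mathcal E$.

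*Step 3: the first path.* Raise $S_I$ in $n_1=\lceil H^{-\alpha}\rceil$ equal steps. Let $\xi_{I'}\in\{0,1\}$ be independent fair coins, and put
$$\theta_\xi=\exp\Big(-a_N\varphi\sum_{I'}\xi_{I'}1_{I'}/n_1\Big).$$
This target has bounded Hölder norm. Switching $\xi_I$ from $0$ to $1$ cancels the effect of one step on the numerator. Apply Lemma A.1, average over the other coins, and use domination to obtain
$$E\,1_{\mathcal E}\big\langle m(v+a_N\varphi1_I)-m(v)-a_N\varphi(x)\big\rangle\lesssim H^{-\alpha}\bar r(\theta_\xi;x). \tag{3}$$

*Step 4: the second path.* Raise the levels of the partition in a fixed order. For a cube $K$, use target $1$ and $O((N\rho_0^d)^{1/2})$ equal steps. Each has expected cost $O(\bar r(1;x))$.

For a cube $J$, slide $S_{J,i}$ continuously upward by one. Every $P\in\mathcal P(J,i)$ jumps exactly once, and the jumps almost surely occur at distinct times. Let $t_P$ be the midpoint of $P$ along axis $i$, and let $\theta_P(y)=y_i-t_P$. With this target the jump of $P$ is an adjacent step, because $N\epsilon_\rho^3\rho^{d-1}\le C^{-3}$. Moreover $|\theta_P(x)|\ge\rho$.

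Write $\{s\}$ for the fractional part of $s$. Given $S_{J,i}$, the level at which $P$ jumps has density $F'(\{s\})$ on $(S_{J,i},S_{J,i}+1]$. On the event $S_{J,i}\le L-1$, its unconditional density is therefore at most $F'(\{s\})/L$ on $[0,L]$. It is independent of all variables other than $S_{J,i}$ and $u_P$.

Let $r_-(s)$ and $r_+(s)$ be the values of $r(\theta_P,\cdot)$ when $S_{J,i}=s$ and the coefficient of $1_P$ is set to $\lfloor s\rfloor-1$ and $\lfloor s\rfloor$, respectively. These are the configurations before and after a jump at level $s$. Under the prior, given $S_{J,i}=s$, they have probabilities $1-F$ and $F$, where $F=F(\{s\})$. Since $F'=\pi\sqrt{F(1-F)}$, the Cauchy–Schwarz inequality gives
$$F'(\{s\})\,(r_-+r_+)\le\pi\big\{(1-F)r_-^2+Fr_+^2\big\}^{1/2}.$$
Integrate over $s$ and the remaining variables, using domination for the levels already raised. The expected cost of the jump is $O(\bar r(\theta_P;x)/\rho)$.

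*Step 5: closing the loop.* The second path predicts no change in $m$. Let $\mathcal T_\rho$ be the grid of the $1/\epsilon_\rho$ possible midpoints $t_P$ at scale $\rho$. Combining Step 4 with (3),
$$a_N\varphi(x)\lesssim H^{-\alpha}\bar r(\theta_\xi;x)+(N\rho_0^d)^{1/2}\bar r(1;x)+\sum_\rho\frac1\rho\sum_{i=1}^d\sum_{t\in\mathcal T_\rho}1\{|x_i-t|\le4\rho\}\,\bar r(y_i-t;x).$$
Integrate over $x$. By (2) and Hölder's inequality, each summand over $t$ integrates to $O(\rho^{1-1/p}\mathcal R_p(\hat\theta))$. Hence
$$a_N\lesssim\mathcal R_p(\hat\theta)\Big\{H^{-\alpha}+(N\rho_0^d)^{1/2}+\sum_{\rho_0\le\rho<H}(N\rho^{d-\alpha_p})^{1/3}\Big\}.$$
The last summand is largest at $\rho_0$ if $d\le\alpha_p$, and is bounded by its value at $H$ otherwise. In both cases every term in braces is $O(N^{\gamma_p(\alpha)})$. There are $O(\log N)$ terms and $a_N\asymp\log^{-2}N$, which proves the bound. ∎

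### A.2 Proofs of the Upper Bounds in Section 4

All bandwidths below satisfy $h\to0$ and $\sigma\to0$.

**Lemma A.2 (Sampling Error).** *There is a constant $c_0>0$ such that $E\exp(c_0\|\hat\mu_U-\theta_0g_0\|_I/\sigma)\lesssim1$ for every cell. The same holds for $\hat\mu_T-g_0$.*

*Proof.* We use two standard inequalities for the empirical process $\mathbb G_N$. Let $\mathcal F$ be a VC subgraph class of fixed index with envelope $F\le\Lambda$. Suppose that the second moments of its members are at most $\varsigma^2\le\|F\|_{P,2}^2$, and put $l=\log(e\|F\|_{P,2}/\varsigma)$. Then
$$E\|\mathbb G_N\|_{\mathcal F}\lesssim\varsigma\sqrt l+l/\sqrt N$$
(Chernozhukov et al., 2014, Corollary 5.1). With probability at least $1-e^{-y}$,
$$\|\mathbb G_N\|_{\mathcal F}\lesssim E\|\mathbb G_N\|_{\mathcal F}+\varsigma\sqrt y+y/\sqrt N$$
(Bousquet, 2002).

For $t=2^{-j}\ge\sigma^2$, apply these to the functions $u1_{I\cap E}(x)$, with $F=\Lambda1_I$ and $\varsigma^2\asymp th^d$. With probability at least $1-e^{-y-j}$,
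$$\sup_Eh^{-d}|(\hat\mu_U-\theta_0g_0)(I\cap E)|\lesssim\sigma\sqrt t\,\{\log(e/t)+y\}.$$
Take a union bound over $j$ and round a general $t$ up to a power of two. This shows that $\|\hat\mu_U-\theta_0g_0\|_I/\sigma$ has a uniform exponential tail. The proof for $T$ is identical. ∎

In *cell units*, lengths are divided by $h$ and masses by $h^d$. In these units, define
$$\|\mu\|_*=\sup\Big\{\Big|\int_I\psi\,d\mu\Big|:\|\psi\|_{C^d(I)}\le1\Big\}.$$
The fundamental theorem of calculus, applied in each coordinate, writes such a $\psi$ as a mixture of indicators of boxes with bounded total variation. Thus $\|\mu\|_*\lesssim\|\mu\|_I$. For the same reason, bounds over intersections of boxes with a slab remain valid when the weight $\psi$ is inserted.

**Proof of Lemma 4.1.** Work on one cell in cell units, with an orthonormal polynomial basis $\pi$. The matrix $Q=\int\pi\pi'g_0$ has eigenvalues at least $\Lambda^{-2}$. By Lemma A.2 and Markov's inequality, $\hat Q$ has eigenvalues at least $\Lambda^{-2}/2$ outside an event of probability $O(\sigma^p)$. Truncation bounds the error on that event.

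Let $P$ be a Taylor polynomial of $\theta_0$ on the cell. Outside the exceptional event, the estimated coefficients differ from those of $P$ by
$$\hat Q^{-1}\int\pi\,(d\hat\mu_U-P\,d\hat\mu_T)=O\big(h^\alpha+\|\hat\mu_U-\theta_0g_0\|_*+\|\hat\mu_T-g_0\|_*\big).$$
So the error at every point has $p$th moment $O((h^\alpha+\sigma)^p)$. ∎

**Lemma A.3 (The Denominator Fit).** *For $g\in\mathcal G$, the polynomial $b_g$ is unique and uniformly bounded on $I$, and*
$$\sup_I|\hat b-b_{g_0}|\lesssim\|\hat\mu_T-g_0\|_*.$$
*If $g,\tilde g\in\mathcal G$ and $q$ is a polynomial of degree at most $M$ with $\sup_I|q|\lesssim1$, then*
$$\sup_I|b_g-b_{\tilde g}-q|\lesssim\|g-e^q\tilde g\|_* .$$

*Proof.* We have $ge^{-b}+b\ge|b|-C$, and all norms on polynomials of degree at most $M$ are equivalent. So $\Phi_I(\cdot\,;g)$ is uniformly coercive. It is also strongly convex on bounded sets, which gives uniqueness and boundedness.

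Suppose that $b$ is bounded and $\Phi_I(b;\mu)\le\Phi_I(b_g;\mu)$. Then
$$\sup_I|b-b_g|^2\lesssim\Phi_I(b;g)-\Phi_I(b_g;g)\le\int_I(e^{-b}-e^{-b_g})\,d(g-\mu)\lesssim\sup_I|b-b_g|\,\|g-\mu\|_* .$$
Take $(b,\mu)=(\hat b,\hat\mu_T)$ for the first bound. For the second, take $(b,\mu)=(b_{\tilde g}+q,e^q\tilde g)$ and use $\Phi_I(b+q;e^q\tilde g)=\Phi_I(b;\tilde g)+\int_Iq$. ∎

In the next two lemmas, $1<\alpha\le5/2$, the pair $\Theta=(\theta,\tilde\theta)$ has bounded $\alpha$-Hölder norm, and $g,\tilde g\in\mathcal G$. Norms of $\Theta$ and its derivatives are maxima over the two components, with Euclidean norms for gradients and operator norms for Hessians. Terms with second derivatives are omitted when $\alpha\le2$. For $x\in I\subset\mathcal V$, define
$$a=|\Theta(x)|,\quad s=h|\nabla\Theta(x)|,\quad \eta=h^\alpha+h^2|\nabla^2\Theta(x)|,\quad R=1+\frac a{s+\eta},$$
$$\mathcal L=1+\log(1+s/\sigma),\qquad z=1+\max_{I'}\frac{\|\theta g-\tilde\theta\tilde g\|_{I'}}{\sigma\{1+\operatorname{dist}(I,I')/h\}^{d+2}}.$$
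A large $R$ indicates that $x$ is far from a zero.

**Lemma A.4 (Stability under Refactorization).** *The discrepancy $\Delta(x)=|\theta e^{b_g}-\tilde\theta e^{b_{\tilde g}}|(x)$ satisfies*
$$\Delta(x)\lesssim z\Big[\sigma+h^\alpha+\big\{\eta+\sigma(1+s/\sigma)^{1/3}\big\}\frac{\mathcal L^2}R\Big].$$

*Proof.* Use cell units $y$ centered at $x$. Let $\ell,\tilde\ell$ be the affine Taylor polynomials of $\theta,\tilde\theta$. Their remainders are $O(\eta(1+|y|)^3)$. By symmetry, assume $|\nabla\ell|=s\ge|\nabla\tilde\ell|$. Put
$$t_0=(1+s/\sigma)^{-2/3},\qquad \varepsilon=\eta+z\sigma(1+s/\sigma)^{1/3}\mathcal L .$$
Then $t_0\ge\sigma^2$ and $st_0\le\varepsilon$. It suffices to show that $\Delta\lesssim z\sigma+h^\alpha+\varepsilon\mathcal L/R$.

Let $E$ be the intersection of a box of bounded diameter with a slab of width at most $t\in[t_0,1]$. Suppose that $E$ lies in the domain, within distance $O(R)$ of the origin. It meets a bounded number of cells, so the definition of $z$ gives
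$$\Big|\int_E(\ell g-\tilde\ell\tilde g)\Big|\lesssim R^{d+2}\big\{\eta t+z\sigma\sqrt t\log(e/t)\big\}\lesssim R^{d+2}\varepsilon t. \tag{4}$$

*Step 1: the zeros nearly agree.* Let $K_1$ be a large constant. We claim that if $s\ge K_1\varepsilon R^{d+2}$, there is a positive $\lambda\asymp1$ such that
$$\text{the coefficients of }\tilde\ell-\lambda\ell\text{ are }O(\varepsilon R^{d+3}). \tag{5}$$

The point $y^*$ of $\mathcal H=\{\ell=0\}$ nearest to the origin has $|y^*|\le a/s\le2R$. Also $R^3\le s/\eta\lesssim h^{-3/2}$. The domain contains the ball of radius $1/h$, so it contains all the sets used below.

Set $t=K_1^{1/2}\varepsilon R^{d+2}/s\in[t_0,K_1^{-1/2}]$. For $y\in\mathcal H$ with $|y-y^*|\le1$, let $C_y$ be the axis-parallel cube of diameter $1/2$ centered at $y$. The sets $E_\pm=C_y\cap\{ts\le\pm\ell\le2ts\}$ have volume of order $t$. Therefore
$$\pm\int_{E_\pm}\ell g\gtrsim st^2=K_1^{1/2}R^{d+2}\varepsilon t .$$
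For large $K_1$, (4) forces $\tilde\ell$ to be positive somewhere in $E_+$ and negative somewhere in $E_-$. It thus vanishes somewhere in the convex set $C_y\cap\{|\ell|\le2ts\}$. Projecting this zero onto $\mathcal H$ gives a point within $1/4$ of $y$ at which $|\tilde\ell|\le2ts$.

Let $G$ be the norm of the gradient of $\tilde\ell$ along $\mathcal H$. Let $G_0$ be the maximum of $|\tilde\ell|$ on the unit ball of $\mathcal H$ around $y^*$. We have $G\le G_0\le2ts+G/4$, so both are at most $3ts$.

With $\lambda=\nabla\tilde\ell\cdot\nabla\ell/s^2\le1$, the function $\tilde\ell-\lambda\ell$ is constant in the direction normal to $\mathcal H$. Hence
$$|\tilde\ell-\lambda\ell|(y)\le3ts(1+|y-y^*|),$$
which implies (5). Finally, apply (4) with width one to the cube of diameter $1/2$ centered at $y^*+\nabla\ell/s$, on which $\ell\asymp s$. This gives $\int\ell g=\lambda\int\ell\tilde g+O(K_1^{-1/2}s)$, so $\lambda\gtrsim1$.

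*Step 2: points away from the zeros.* Suppose that $a\ge K_2(s+\eta+z\sigma)$ for a large constant $K_2$. Integrating over $I$ gives
$$\theta(x)\int_Ig-\tilde\theta(x)\int_I\tilde g=O(s+\eta+z\sigma).$$
So $\theta(x)$ and $\tilde\theta(x)$ have the same sign, and both have modulus of order $a$.

Write the Taylor polynomials of degree $\lceil\alpha\rceil-1$ as
$$P=\theta(x)\{1+\omega\cdot y+\Gamma(y)\},\qquad \tilde P=\tilde\theta(x)\{1+\tilde\omega\cdot y+\tilde\Gamma(y)\}.$$
Here $|\omega|+|\tilde\omega|\lesssim s/a$, and the quadratic forms $\Gamma,\tilde\Gamma$ have coefficients $O(\eta/a)$. We claim that
$$|\omega-\tilde\omega|\lesssim\varepsilon R^{d+3}/a .$$
This is immediate if $s<K_1\varepsilon R^{d+2}$. Otherwise it follows from (5) and the identity
$$\tilde\theta(x)(\tilde\omega-\omega)=\nabla(\tilde\ell-\lambda\ell)-\omega\,(\tilde\ell-\lambda\ell)(0).$$

On the complex ball $|y|\le c\sqrt R$, the expressions in braces in $P$ and $\tilde P$ are within $1/2$ of one. The function $\log(\tilde P/P)-\log\{\tilde\theta(x)/\theta(x)\}$ is thus holomorphic there, with modulus $O(1\wedge\varepsilon R^{d+4}/a)$. Since $R\ge K_2$, we may assume that $c\sqrt R\ge2\sqrt d$.

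Let $q$ be the Taylor polynomial of $\log(\tilde P/P)$ of degree $M=2d+9$. Cauchy's estimates on complex lines through the origin give $\sup_I|q|\lesssim1$ and
$$\sup_I|e^q-\tilde P/P|\lesssim\frac{\varepsilon R^{d+4}}a\,R^{-(M+1)/2}=\frac\varepsilon{aR}.$$
Testing $\theta g-\tilde\theta\tilde g$ against $\psi/P$ gives $\|g-(\tilde P/P)\tilde g\|_*\lesssim(z\sigma+h^\alpha)/a$. Since $e^{q(0)}=\tilde\theta(x)/\theta(x)$, Lemma A.3 yields
$$\Delta\lesssim a\,\|g-e^q\tilde g\|_*\lesssim z\sigma+h^\alpha+\varepsilon/R .$$

*Step 3: points near the zeros.* Suppose that $a<K_2(s+\eta+z\sigma)$. We always have $\Delta\lesssim a$, which settles the case $s+\eta\le z\sigma$. Otherwise $R\lesssim1$. If in addition $s<K_1\varepsilon R^{d+2}$, then $\Delta\lesssim a\lesssim\varepsilon$.

In the remaining case (5) holds and $|\ell|\lesssim s$ on $I$. Let $\|\psi\|_{C^d(I)}\le1$. By (4) and (5), every slab $S$ of width at most $t$, with $t_0\le t\lesssim1$, satisfies
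$$\Big|\int_{I\cap S}\psi\,\ell\,(g-\lambda\tilde g)\Big|\lesssim\varepsilon t .$$
Widths above one are handled by subdividing the slab.

Split $I$ into the strip $\{|\ell|\le\varepsilon\}$ and $O(\mathcal L)$ layers $\{ts<\pm\ell\le2ts\}$ with $t=2^j\varepsilon/s$. The strip has volume $O(\varepsilon/s)$. On a layer, $1/|\ell|$ is a mixture of indicators of slabs of width at most $t$, with total mass $1/(ts)$. Each piece therefore contributes $O(\varepsilon/s)$ to $\int_I\psi(g-\lambda\tilde g)$, and
$$\|g-\lambda\tilde g\|_*\lesssim\varepsilon\mathcal L/s .$$
Lemma A.3 with $q=\log\lambda$ now gives $\Delta\lesssim a\varepsilon\mathcal L/s+|\tilde\theta(x)-\lambda\theta(x)|\lesssim\varepsilon\mathcal L$. ∎

A steep zero is costly, but a smooth function cannot have many steep zeros. To quantify this, define
$$\varrho(x)=\max\big\{h,\ |\nabla\Theta(x)|^{1/(\alpha-1)},\ |\nabla^2\Theta(x)|^{1/(\alpha-2)}\big\}\lesssim1.$$
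For $\rho=h,2h,4h,\dots$, let $\mathcal V_\rho=\{x\in\mathcal V:\rho\le\varrho(x)<2\rho\}$.

**Lemma A.5 (Volume near the Zeros).** $\int_{\mathcal V_\rho}R^{-2}\,dx\lesssim h/\rho$.

*Proof.* By dyadic summation, it suffices to show that $\{x\in\mathcal V_\rho:R\le u\}$ has volume $O(\delta)$, where $u\ge1$ and $\delta=uh/\rho$. We may assume $\delta<1$, so that $\rho>h$.

Cover $\mathcal V$ by $O(\rho^{-d})$ balls of radius $c\rho$, where $c$ is a small constant. Consider one that meets $\mathcal V_\rho$ at $x_*$. Put $\bar\Theta(y)=\rho^{-\alpha}\Theta(x_*+\rho y)$ for $|y|\le2c$. Points of the set in question satisfy
$$|\bar\Theta|\le\delta|\nabla\bar\Theta|+C\delta^{\alpha\wedge2}. \tag{6}$$
It remains to show that (6) holds on a set of volume $O(\delta)$. The derivatives of $\bar\Theta$ of positive order below $\alpha$ are uniformly bounded and equicontinuous. Either $|\nabla\bar\Theta(0)|\ge1$, or $\alpha>2$ and $|\nabla^2\bar\Theta(0)|\ge1$.

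In the first case, one component has a directional derivative of modulus at least $1/2$ throughout the ball. Since (6) implies $|\bar\Theta|\lesssim\delta$, Fubini's theorem gives the claim.

In the second case, there are unit vectors $k\in\mathbb R^2$ and $w\in\mathbb R^d$ with $|\partial_w^2(k\cdot\bar\Theta)(0)|\ge1$. Perturb them by a small fixed amount. This gives bases $(k_i)$ and $(w_j)$ with bounded condition numbers such that
$$1/2\le|\partial_{w_j}^2(k_i\cdot\bar\Theta)|\le C$$
throughout the ball, for all $i,j$. At each point satisfying (6), some pair $(i,j)$ then has
$$|F|\le C(\delta|F'|+\delta^2),$$
where $F=k_i\cdot\bar\Theta$ and primes denote derivatives along $w_j$.

Fix a line in direction $w_j$. For a large constant $K_3$, the set $\{|F'|\le K_3\delta\}$ is an interval of length $O(\delta)$. On the at most two remaining intervals, the last inequality implies $|F/F'|\le2C\delta$. Wherever this bound holds on those intervals,
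$$(F/F')'=1-(F/F')F''/F'\ge1/2 .$$
So on each interval, $F/F'$ passes through $[-2C\delta,2C\delta]$ at most once, over a length $O(\delta)$. Fubini's theorem completes the proof. ∎

**Proof of the upper bounds in Theorems 4.1 and 4.3.** For $\alpha\le1$, take $A=h^{-d}\hat\mu_U(I)$ and $B=\Lambda^{-2}\vee h^{-d}\hat\mu_T(I)$ on each cell. The means of the untruncated averages have ratio $\theta_0(x)+O(h^\alpha)$. Lemma A.2 gives risk $O(h^\alpha+\sigma)$, and we take $h\asymp N^{-1/(2\alpha+d)}$.

For $\alpha>1$, use the procedure of Section 3.3. Hölder balls are nested up to constants, so we may lower $\alpha$. In Theorem 4.1, replace it by $\alpha\wedge2$. In Theorem 4.3, replace it by $\alpha\wedge\alpha_p$ if $d\le\alpha_p$, and by $\alpha\wedge(2+1/p)$ otherwise. In every case $\alpha\le5/2$ afterwards.

Apply Lemmas A.4 and A.5 to $(\theta_0,g_0)$ and $(\tilde\theta,\tilde g)$. Lemma A.3 gives
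$$|\hat\theta(x)-\theta_0(x)|\lesssim\Delta(x)+\|\hat\mu_T-g_0\|_I .$$
The last term contributes $O(\sigma)$ to the risks.

Next we control $z$. By the triangle inequality and convexity,
$$h^d\sum_I\exp\{c_0\|\theta_0g_0-\tilde\theta\tilde g\|_I/(2\sigma)\}\le\tfrac32\,\mathcal C(\theta_0,g_0).$$
The weights in the definition of $z$ are summable, and $e^{wy}-1\le w(e^y-1)$ for $w\in[0,1]$. By Lemma A.2, the variable $\Xi=\int_{\mathcal V}e^{c_0z/2}\,dx\ge1$ therefore has $E\Xi\lesssim1$.

Write $\kappa=\rho/h$. Comparing $z$ with $(4/c_0)\log(2\kappa)$ shows that $z^p\lesssim\log^p(2\kappa)+e^{c_0z/2}/\kappa$. Lemma A.5 then gives
$$\int_{\mathcal V_\rho}z^pR^{-p}\,dx\lesssim\Xi\,\kappa^{-1}\log^p(2\kappa). \tag{7}$$
On $\mathcal V_\rho$ we also have $s\lesssim h^\alpha\kappa^{\alpha-1}$ and $\eta\lesssim h^\alpha\kappa^{(\alpha-2)_+}$.

*Theorem 4.3(a).* Take $h\asymp N^{-1/(2\alpha+d)}$, so that $\sigma\asymp h^\alpha$. Since $(\alpha-2)_+\le(\alpha-1)/3$, Lemma A.4 gives
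$$\Delta\lesssim zh^\alpha\{1+\kappa^{(\alpha-1)/3}\log^2(2\kappa)/R\}\qquad\text{on }\mathcal V_\rho .$$
By (7),
$$E\int_{\mathcal V}\Delta^p\lesssim h^{\alpha p}\sum_{\kappa=1,2,4,\dots}\kappa^{p(\alpha-1)/3-1}\log^{3p}(2\kappa).$$
The series converges because $\alpha<1+3/p$.

*Theorem 4.3(b).* Now $\alpha_p\le\alpha\le2+1/p$. Take $h\asymp N^{-1/(3\alpha+d-\alpha_p)}$, so that $\sigma^2\asymp h^{3\alpha-\alpha_p}\le h^{2\alpha}$. On $\mathcal V_\rho$,
$$\eta\lesssim h^\alpha\kappa^{1/p},\qquad \sigma^{2/3}s^{1/3}\lesssim h^{\alpha-1/p}\rho^{(\alpha-1)/3}\lesssim h^\alpha\kappa^{1/p},\qquad \mathcal L\lesssim\log N .$$
By Lemma A.4 and (7), each of the $O(\log N)$ scales contributes $O(h^{\alpha p}\log^{3p}N)$ to $E\int_{\mathcal V}\Delta^p$. Hence $\mathcal R_p(\hat\theta)\lesssim h^\alpha\log^4N$, which is the stated bound.

*Theorem 4.1.* Now $1<\alpha\le2$. Take $h\asymp N^{-1/(3\alpha+d-1)}$. Then $\eta=h^\alpha$, $s\lesssim h$ and $\sigma+\sigma^{2/3}h^{1/3}\lesssim h^\alpha$. Lemma A.4 gives $\Delta(x_0)\lesssim z(x_0)h^\alpha\log^2N$. Since $z$ is constant on cells, $z(x_0)\lesssim\log(h^{-d}\Xi)$, and so $E[z(x_0)^2]\lesssim\log^2N$. ∎

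**Proof of the upper bound in Theorem 4.2.** This is the familiar cancellation from a common bandwidth. Take a bounded, compactly supported kernel $k$ with integral one whose moments of orders $1,\dots,\lceil\alpha\rceil+\lceil\beta\rceil$ vanish. Let $k_h(y)=h^{-d}k((y-x_0)/h)$, and set
$$A=\int k_h\,d\hat\mu_U,\qquad B=\tfrac12\Lambda^{-2}\vee\int k_h\,d\hat\mu_T .$$
Both integrals have variance $O(\sigma^2)$. The second has mean at least $\Lambda^{-2}/2$ for small $h$, so truncation adds only $O(\sigma)$ to the risk.

Taylor expansion of both factors writes $\{\theta_0(y)-\theta_0(x_0)\}g_0(y)$ as a polynomial vanishing at $x_0$, plus $O(|y-x_0|^\alpha+|y-x_0|^{\beta+1})$. The kernel annihilates this polynomial. When $\alpha\le\beta+1$, the risk is therefore $O(h^\alpha+\sigma)$, and we take $h\asymp N^{-1/(2\alpha+d)}$. ∎

### A.3 Proof of the Result in Section 5

**Proof of Corollary 5.1.** The upper bounds apply to the variables $U$ and $T$ of Example 3.2.

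For the lower bounds, take a uniform design and $P(D_1=1|X)=e^{v(X)}/3$. Let $Y_0,Y_1\in\{-\Lambda/2,\Lambda/2\}$ have conditional means $0$ and $\theta(X)$, and let them be independent of $D_1$ given $X$. Then LATE equals $\theta$, and the law of the treatment file depends only on $v$.

In the outcome file, $Y$ takes two values and has conditional mean $W\theta(X)e^{v(X)}/3$. For large $\Lambda$, adjacent pairs again give outcome files within total variation distance $1/2$. Lemma A.1 uses only these properties and the independence of the files, so the proofs in Section A.1 apply unchanged. Taking $v=0$ gives the ordinary regression lower bounds. ∎
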